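# Insured Hints: Exact Confidence Thresholds for Hint-guided Crowdsourcing and Their Minimum Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hint-guided crowdsourcing asks workers to open a hint when they are unsure and to answer directly when they are confident. However, the requester does not know how much a hint helps a given worker. We ask whether payments can still enforce a confidence threshold exactly, and how well they can reward the reading of hints. We consider risk-neutral Bayesian workers and independent multiple-choice questions with $K$ successive hints each. In our mechanism, a worker opens a hint by insuring part of a provisional answer. Every worker strictly prefers to open the next hint below the threshold and to stop above it. We then prescribe a wage per unit of accuracy gained from hints. The wage is a product of one confidence-dependent factor per hint, and is measured on one question when the worker knows the others. Among all mechanisms that pay this wage to every worker and keep confident workers away from hints, ours needs the smallest budget (range of payments). The minimum solves a renewal equation. It is finite exactly when an integral converges, and it grows exponentially in $K$ at an explicit rate. For one hint, the same integral test applies even if the hint is known to raise confidence to at least a fixed level between the threshold and one.

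## 1 Introduction

Crowdsourced labels are often wrong because workers answer questions they know little about. Letting workers skip such questions improves the labels but reduces their number (Shah and Zhou, 2015). Han et al. (2018) proposed to offer hints instead. Since even confident workers would open a free hint, their mechanism discounts the reward for a hinted answer. The aim is that a worker opens the hint exactly when her confidence is below a threshold.

However, a fixed discount makes her compare two numbers: her present confidence and the accuracy she expects after the hint. The requester knows neither. For example, with the parameter $T=3/4$ of Han et al., the intended threshold is about $0.691$, and a correct hinted answer earns about $0.618$ of the full reward. A worker with confidence $0.65$ therefore declines even a perfect hint. A smaller discount attracts her, but it also attracts confident workers who expect much from the hint.

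One could ask for the worker's confidence, show the hint if it is low, and pay nothing for what she does afterwards. But then she has no reason to read the hint. Every cent that rewards reading also tempts a confident worker to pretend to be unsure. This leads to our question:

*How much can a requester pay unsure workers for reading hints, without ever tempting a confident worker to open one?*

We answer it for risk-neutral Bayesian workers and independent questions with $m$ options and $K$ hints each. Multiple choice and hints of several levels are both listed as future work by Han et al. Table 1 compares the approaches.

**Table 1.** Related approaches ("–" means not addressed).

| | Skip-based | Self-corrected | Hint-guided | **Insured hints** |
|---|---|---|---|---|
| Extra information | none | one reference, always shown | one hint, on request | $K$ hints, on request |
| Requests follow an exact threshold for every hint quality | – | – | no | yes |
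| Minimum budget for a given reading wage | – | – | – | exact |

Our contributions are as follows. Write $e$ for one minus the worker's confidence, and $a$ for the threshold on $e$.

- We give a mechanism under which every worker strictly prefers to open the next hint when $e>a$ and to stop when $e<a$ (Theorem 1).
- We find the minimum budget for any reading wage of product form, with a nondecreasing factor $\sigma(e)$ per hint (Theorems 1 and 2). The wage is owed to every worker, including those for whom hints are weak, and is measured when the other answers are known. The lower bound covers randomized mechanisms with arbitrary messages.
- The minimum is finite if and only if $\int_a^1\sigma(e)(e-a)^{-2}\,de<\infty$. It then grows exponentially in $K$, and we determine the rate (Corollary 1).
- For $K=1$, the same test survives the assumption of Han et al. that the hint raises confidence to at least $T$, for any $T$ strictly between the threshold and one (Theorem 3).

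Our mechanism uses a continuous slider, and it gives up the mild no-free-lunch axiom of Han et al. Proposition 2 explains both choices.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the mechanism and its optimality. Section 5 gives numerical examples and Section 6 concludes. All proofs are in the appendix.

## 2 Related Literature

### 2.1 Payment Mechanisms for Crowdsourcing

Shah and Zhou (2015) introduced multiplicative payments on gold standard questions and proved their uniqueness in the skip-based setting. We borrow this multiplicative form. Shah and Zhou (2016) let workers revise a first answer after seeing a reference, and our provisional answers come from that setting. There the reference is always shown, so no worker has to be deterred from it. The closest work is Han et al. (2018), from which we take the hybrid-stage setting and the goal of preventing the abuse of hints.

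### 2.2 Paying for Information

Chambers and Lambert (2021) elicit beliefs over time through nested menus. Their expert receives information regardless of her reports. Li et al. (2022) optimize bounded scoring rules to reward effort. Li and Libgober (2023) design dynamic contracts that maximize learning under a known Poisson technology. In our problem the technology is unknown, and the requester must encourage learning on one side of a threshold while deterring it on the other.

Cowgill (2026) finds the expected rent needed to implement a one-shot approval rule when both a forecast and a stake in the decision are private. In our setting the value of being approved is created by the payment itself, and the decision recurs at every hint.

### 2.3 Techniques

Mixing simple threshold bets is a standard way to build scoring rules (Schervish, 1989), and convexity of the agent's value is a standard tool in screening (Rochet, 1987). For $K=1$, our integral has the form of the calibrator condition $\int F(y)y^{-2}dy\le1$ of Dawid et al. (2011). Their proof also pairs a mixture of threshold strategies with a discretized lower bound. We are not aware of an earlier counterpart of the renewal equation for general $K$.

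## 3 Problem Setup

### 3.1 Hybrid-stage Setting with $K$ Hints

There are $N$ questions. Each has $m\ge2$ options, a true answer $Y$, and $K\ge1$ hints that are opened in order. In the main stage the worker has a private signal $X_0$. Opening the $k$th hint gives her a private signal $X_k$, which represents what she makes of the hint. Signals take finitely many values.

Her *error* after $k$ hints is
$$e_k=1-\max_y\Pr(Y=y\mid X_0,\dots,X_k)\in[0,\bar e],\qquad \bar e=1-1/m .$$
The requester fixes a threshold $a\in(0,\bar e)$. The worker is *confident* if her error is at most $a$, and *unsure* otherwise. In the binary setting of Han et al., $a=1/2-\epsilon$.

### 3.2 Model Assumption

**Assumption 1.**

- (A) The requester knows the answers to $G$ gold standard questions, $1\le G\le N$. Their positions are uniformly random and hidden from the worker.
- (B) The worker is Bayesian and maximizes her expected payment.
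- (C) The tuples $(Y,X_0,\dots,X_K)$ of different questions are independent. Their laws are arbitrary, known to the worker and unknown to the requester.

We identify a *worker* $\omega$ with these laws.

### 3.3 Payment Mechanism

A *mechanism* is any finite-round protocol, possibly randomized, in which the worker sends messages, hints are opened, and every question receives a final answer. The worker sees all her main-stage signals at the start. The course of the protocol depends only on her messages and on its own randomness, which is independent of answers, signals and gold positions.

The payment lies in $[\mu_{\min},\mu_{\max}]$. It may depend on the whole transcript, the gold positions and the gold answers. We call $\beta=\mu_{\max}-\mu_{\min}>0$ the *budget*. We write $U(\omega)$ for the supremum of the expected payment of worker $\omega$ over her strategies.

## 4 Insured-hint Payment Mechanism

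### 4.1 Design Principles

**Definition 1 (Incentive Compatibility).** A mechanism is *abuse-free* if every worker has an optimal strategy that never opens a hint on a question about which she is currently confident. It is *incentive-compatible* if, in addition, every optimal strategy almost surely does the following on each question:

- it opens the next hint, if one is left, when the error exceeds $a$;
- it opens no further hint when the error is below $a$;
- it ends with a most likely answer.

Opening a hint is observable, but reading it is not. Our second principle measures the reward for reading.

A *profile* is a nondecreasing right-continuous function $\sigma:[0,\infty)\to[0,1]$ that equals $0$ on $[0,a]$ and $1$ on $[\bar e,\infty)$. Thus $d\sigma$ is a probability measure on $(a,\bar e]$. The profile is *positive* if $\sigma>0$ on $(a,\bar e]$.

**Definition 2 (Reading Wage).** Let $\omega$ be a worker who knows the answers to all questions but one. On that question, let $h=(x_0,\dots,x_k)$, with $k<K$, be a signal history of positive probability, and let $e_0,\dots,e_k$ be the errors along it. Let $\omega^{-h}$ be the same worker, except that after $h$ all further signals are blank. A mechanism *pays the wage* $(w,\sigma)$ if, for all such $\omega$ and $h$,
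$$\frac{U(\omega)-U(\omega^{-h})}{\Pr(h)}\ \ge\ w\,\sigma(e_0)\cdots\sigma(e_{k-1})\,\sigma(e_k)^{K-k}\,\bigl(e_k-\mathbb E[e_K\mid h]\bigr).\tag{1}$$

The last factor is the accuracy that the remaining hints can add. For $K=1$, a worker with error $e$ earns at least $w\sigma(e)$ per unit of accuracy gained. If reading cost her less than the right side of (1), she would prefer reading the remaining hints to ignoring them.

If abuse were allowed, the requester could show all hints for free and pay $\beta$ when all gold answers are right. A budget of $wN/G$ would then pay the wage $w$ at every confidence. We determine the factor by which preventing abuse raises this budget.

### 4.2 Proposed Payment Mechanism

For a profile $\sigma$, define
$$M_i=\int_a^\infty\sigma(e)^i\,\frac{a\,de}{(e-a)^2},\qquad c_0=1,\qquad c_n=1+\sum_{i=1}^nM_i\,c_{n-i}.\tag{2}$$
With $\rho=a/(\bar e-a)$, we have $M_1\ge M_2\ge\dots\ge\rho$. When $M_1<\infty$, define functions on $(a,\bar e]$ by
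$$t_0\equiv1,\qquad t_{n+1}(e)=\frac{a\,c_n}{e-a}+\int t_n(\max\{b,e\})\,d\sigma(b),\tag{3}$$
and put $I_n(r)=\int_{(a,r]}t_n\,d\sigma$ for $r\in[a,\bar e]$.

**Proposition 1.** Let $M_1<\infty$ and $n\ge1$. Then $t_n$ is continuous and strictly decreasing, $I_n(\bar e)=c_n$, and $c_n\ge(1+\rho)c_{n-1}$.

With $n$ hints left, the worker has a stake $c_n$ on her answer. She may insure the part $I_n(r)$ of it at the premium rate $a$. Buying insurance opens the next hint, and it places a new, smaller stake on her next answer.

> **Algorithm 1: Insured-hint Payment Mechanism**
>
> **Inputs:** the threshold $a$, a profile $\sigma$ with $M_1<\infty$, and $\mu_{\min},\mu_{\max}$.
>
> 1. On a question with $n\ge1$ hints left, the worker gives an answer $\hat y$ and a number $r\in[a,\bar e]$.
>    - If $\sigma(r)=0$, the answer is final, and the penalty is $\Lambda_n=c_n\mathbf 1\{\hat y\ne Y\}$.
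>    - Otherwise the next hint opens, the question continues with $n-1$ hints left, and
>    $$\Lambda_n=\bigl(c_n-I_n(r)\bigr)\mathbf 1\{\hat y\ne Y\}+a\,I_n(r)+\sigma(r)\,\Lambda_{n-1}.$$
> 2. With no hint left, she gives a final answer $\hat y$, and $\Lambda_0=\mathbf 1\{\hat y\neq Y\}$.
> 3. The score of the question is $g=1-\Lambda_K/c_K$.
>
> **The payment is** $\mu_{\min}+\beta\prod_{i\text{ gold}}g_i$.

**Remark 1.** The insurance is favorable exactly when the worker's error exceeds $a$. The new stake is a cost whose size depends on how useful the hints are to her. For small purchases this cost is negligible compared with the insured amount, because $t_n(b)\to\infty$ as $b\downarrow a$. So the quality of the hints affects how much insurance she buys, but not whether she buys any.

**Theorem 1.** Under Assumption 1, let $M_1<\infty$. Algorithm 1 pays within $[\mu_{\min},\mu_{\max}]$ and has the following properties.

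- (A) It is abuse-free, and it is incentive-compatible if $\sigma$ is positive.
- (B) It pays the wage $(w,\sigma)$ with $w=\beta G/(Nc_K)$.
- (C) It pays $\mu_{\min}$ if some gold question is answered wrongly without a hint. A worker who is unsure of every question in the main stage expects at most $\mu_{\min}+\beta(1-a)^G$, however good the hints are.

In particular, for a positive profile, every final answer given before the hints run out is correct with probability at least $1-a$.

**Remark 2.** Definition 2 fixes the other questions because they scale the wage under any multiplicative rule. In general, the wage in (B) is multiplied by the expected product of the scores of the other $G-1$ gold questions. For $G=1$ this factor is one.

### 4.3 No Cheaper Mechanism

Our main result is that no protocol improves on Algorithm 1. It requires only the weaker half of Definition 1.

**Theorem 2.** Under Assumption 1, every abuse-free mechanism that pays a wage $(w,\sigma)$ with $w>0$ satisfies
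$$\beta\ \ge\ \frac NG\,w\,c_K .$$
If $M_1=\infty$, no such mechanism exists.

By Theorems 1 and 2, preventing abuse multiplies the minimum budget by exactly $c_K$.

**Corollary 1.** The factor $c_K$ is finite if and only if $\int_a^1\sigma(e)(e-a)^{-2}de<\infty$. In that case let $\lambda$ be the unique root in $(1,\infty)$ of
$$\int_a^\infty\frac{\sigma(e)}{\lambda-\sigma(e)}\,\frac{a\,de}{(e-a)^2}=1 .$$
Then $\lambda\ge\bar e/(\bar e-a)$ and
$$\lambda^K\le c_K\le\frac{\lambda-1}{\rho}\,\lambda^K .$$
For the step profile $\sigma=\mathbf 1_{[b,\infty)}$ with $b\in(a,\bar e]$, we have $c_K=\bigl(b/(b-a)\bigr)^K$.

Thus, at distance $\delta$ from the threshold, a profile of order $\delta/\log^2(1/\delta)$ is affordable. A profile of order $\delta/\log(1/\delta)$ is not, whatever the budget. The step $b=\bar e$ shows that the growth is exponential even if the wage is owed only to workers who know nothing.

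### 4.4 Hints Known to Be Useful

The proof of Theorem 2 uses workers for whom hints rarely help. Han et al. assume instead that a hint raises confidence to at least $T$. This assumption does not change which rewards are affordable for one hint.

Let $K=1$ and $1-a<T<1$. Let $\kappa:(a,\bar e]\to(0,\infty)$ be nondecreasing and right-continuous; it can be read as a cost of reading. Consider workers who know all answers but one and who, on that question, always have $e_0=e$ and $e_1\le1-T$. A mechanism *covers* $\kappa$ if, for every $e\in(a,\bar e]$ and every such worker, replacing the hint by a blank lowers $U$ by at least $\kappa(e)$.

**Theorem 3.** Under Assumption 1, with $K=1$ and $1-a<T<1$, the following are equivalent.

- (A) Some incentive-compatible mechanism with finite budget covers $\kappa$.
- (B) Some mechanism with finite budget covers $\kappa$ and is abuse-free for the workers who always have $e_1\le1-T$.
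- (C) $\int_a^{\bar e}\kappa(e)(e-a)^{-2}\,de<\infty$.

### 4.5 Needs of the Insured Setting

Algorithm 1 replaces a button by a slider. It also pays something for a wrong answer given after a hint, which the mild no-free-lunch axiom of Han et al. forbids when no gold question is answered correctly without a hint. Both changes are forced.

**Proposition 2.** Under Assumption 1 with $K=1$, an incentive-compatible mechanism can neither

- (A) pay $\mu_{\min}$ whenever all gold questions are answered wrongly after a hint, nor
- (B) be deterministic with finitely many possible transcripts.

## 5 Numerical Examples

Take binary questions and the confidence threshold $3/4$, so that $a=1/4$ and $\bar e=1/2$. Write $x=4r-1\in[0,1]$ for the slider, and let $\sigma(r)=x^2$. Then $M_i=2i/(2i-1)$.

For one hint, let $\hat y_0$ be the provisional answer and $\hat y_1$ the final one. The score is
$$g=1-\frac13\Bigl[(3-2x-x^2)\,\mathbf 1\{\hat y_0\ne Y\}+\frac{2x+x^2}{4}+x^2\,\mathbf 1\{\hat y_1\ne Y\}\Bigr].$$
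A worker with confidence $0.7$ chooses $x=0.2$ if the hint is useless to her, and $x=1$ if it raises her accuracy to $0.9$. In both cases she opens it. A worker with confidence $0.76$ chooses $x=0$ even if the hint is perfect.

Table 2 evaluates (2) for several profiles.

**Table 2.** The minimum budget factor $c_K$ for $m=2$ and $a=1/4$.

| Profile on $(1/4,1/2]$ | $K=1$ | $K=2$ | $K=3$ | $\lambda$ |
|---|---|---|---|---|
| step at $1/2$ | $2$ | $4$ | $8$ | $2$ |
| $(4e-1)^2$ | $3$ | $25/3$ | $343/15$ | $\approx2.735$ |
| step at $0.3$ | $6$ | $36$ | $216$ | $6$ |
| $4e-1$ | $\infty$ | $\infty$ | $\infty$ | – |

## 6 Conclusions

For risk-neutral Bayesian workers and independent questions, insurance enforces an exact confidence threshold for hints without any knowledge of their quality. For reading wages of product form, it does so with the smallest possible budget. That budget forces the wage to vanish near the threshold, and it grows by a constant factor with each level of hints.

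Three questions remain. First, we minimized the range of payments, and the minimum expected expenditure for a given population may be different. Second, under the assumption that hints are useful we have the integral test for one hint, but not the exact budget. Third, a hint shared by many questions violates Assumption 1(C) and needs a separate analysis.

## Appendix

### A Proofs of Proposition 1 and Corollary 1

**Proposition 1.** Continuity and strict monotonicity follow from (3) by induction. Let $B_1,B_2,\dots$ be independent with law $d\sigma$. Unrolling (3) gives
$$t_n(e)=1+\sum_{i=1}^nc_{n-i}\,\mathbb E\,\frac{a}{\max\{e,B_1,\dots,B_{i-1}\}-a}.$$
The maximum of $i$ of these variables has distribution function $\sigma^i$. Since $a/(b-a)=\int_b^\infty a(e-a)^{-2}de$, Tonelli's theorem gives $\mathbb E[a/(\max_{j\le i}B_j-a)]=M_i$. Integrating $t_n$ against $d\sigma$ therefore gives $c_n$.

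Put $\Delta_0=1$ and $\Delta_n=c_n-c_{n-1}$. By (2), $\Delta_n=\sum_{i=1}^nM_i\Delta_{n-i}$. Hence all $\Delta_n$ are positive, and $\Delta_n\ge\rho\sum_{j<n}\Delta_j=\rho\,c_{n-1}$. ∎

**Corollary 1.** The first claim holds because $M_i\le M_1\le c_K$. The equation for $\lambda$ reads $\sum_{i\ge1}M_i\lambda^{-i}=1$. Its left side is continuous, strictly decreasing, and lies between $\rho/(\lambda-1)$ and $M_1/(\lambda-1)$. So there is a unique root, and $\lambda\ge1+\rho=\bar e/(\bar e-a)$.

Multiplying the equation by $\lambda^n$ gives
$$\lambda^n=R_n+\sum_{i=1}^nM_i\lambda^{n-i},\qquad R_n=\sum_{j\ge1}M_{n+j}\lambda^{-j}\in\Bigl[\frac{\rho}{\lambda-1},\,1\Bigr].$$
Comparing this with (2) by induction gives both bounds. For the step profile, all $M_i$ equal $a/(b-a)$, so $c_n=(1+M_1)c_{n-1}$. ∎

### B Proof of Theorem 1

**Range.** We show that $0\le\Lambda_n\le c_n$, with $\Lambda_n<c_n$ whenever a hint is opened. Since $t_n$ decreases, $I_n(r)\ge\sigma(r)c_n$. Also $(1-a)(1+\rho)>1$, because $\bar e<1$. If $\sigma(r)>0$, Proposition 1 and induction give
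$$\Lambda_n\le c_n-(1-a)I_n(r)+\sigma(r)c_{n-1}<c_n .$$
Thus $g\in[0,1]$, and $g>0$ if a hint was opened.

**One question.** Earlier choices affect the future only through a positive multiplier, so we use backward induction. Suppose $n\ge1$ hints are left and the error is $e$. Let $J\ge0$ be the conditional expectation of $\Lambda_{n-1}$ if the worker opens the hint and then plays optimally.

A most likely answer is always optimal, and no other answer is optimal when the answer is final. With such an answer, the choice $r$ has expected penalty
$$c_ne-\int_{(a,r]}\bigl[(e-a)t_n(b)-J\bigr]\,d\sigma(b).\tag{4}$$
If $e\le a$, the integrand is nonpositive, so stopping is optimal. If $e<a$, the integrand is negative, so stopping is strictly optimal.

Now let $e>a$. Consider a worker with $j$ hints left who ignores all further signals, keeps her answer and always chooses $r=e$. We claim that her expected penalty is $(e-a)t_{j+1}(e)$. For $j=0$ this equals $e$, as required. For $j\ge1$, (4) and induction show that her penalty is
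$$c_je-(e-a)\int_{(a,e]}\bigl[t_j(b)-t_j(e)\bigr]d\sigma(b)=ac_j+(e-a)\int t_j(\max\{b,e\})\,d\sigma(b),$$
which is $(e-a)t_{j+1}(e)$ by (3).

Taking $j=n-1$ shows that $J\le(e-a)t_n(e)$. So the integrand in (4) is continuous, decreasing, and positive on $(a,e)$. Hence the minimum of (4) is attained at some $r\ge e$. If $\sigma$ is positive, this choice is strictly better than stopping.

**Many questions.** At any moment, let $V_i$ be the largest conditional expectation of $g_i$ still attainable on question $i$. Let $\Psi$ be the average of $\prod_{i\in S}V_i$ over all sets $S$ of $G$ questions. By independence, the conditional expected payment at the end is $\mu_{\min}+\beta\Psi$.

A move on question $i$ changes only $V_i$. It does not increase $V_i$ in expectation, and it preserves the expectation exactly when it is optimal for that question. As long as all moves have been optimal, every $V_j$ is positive: either a hint was opened and $g_j>0$, or $V_j\ge1/m$. So $\Psi$ is then affine and strictly increasing in $V_i$.

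Thus a strategy is optimal if and only if it is almost surely optimal on each question. This proves (A).

**Wage.** Known questions have $V_j=1$, so the payment has slope $\beta G/N$ in the remaining score. In general, the formula for $\Psi$ gives the factor in Remark 2.

Inequality (1) is trivial if some $\sigma(e_j)$ is zero. Otherwise, $\omega^{-h}$ has an optimal strategy that, on $h$, chooses $r\ge e_j$ at each level $j\le k$ and $r\ge e_k$ afterwards. It opens all hints, and a wrong final answer reduces its score by at least
$$\sigma(e_0)\cdots\sigma(e_{k-1})\,\sigma(e_k)^{K-k}/c_K .$$
Worker $\omega$ can copy this strategy and, on $h$, replace only the final answer by her most likely one. This lowers its error probability from $e_k$ to $\mathbb E[e_K\mid h]$, which proves (B).

**Spammers.** A wrong direct answer has $g=0$. If $e_0>a$, the expected penalty is at least $(c_K-I_K(r))e_0+aI_K(r)\ge ac_K$. So initially $V_i\le1-a$ for all $i$, which proves (C). ∎

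### C Proof of Theorem 2

We construct one worker whose hints almost never change her belief. We then examine the payments on the rare occasions when they do.

**Step 1: Reduction to a grid.** Fix $a=b_0<b_1<\dots<b_R=\bar e$. Replace $\sigma$ on each $[b_j,b_{j+1})$ by $\sigma(b_j)$. This only weakens (1). As the mesh tends to zero, the new profiles converge to $\sigma$ almost everywhere. Also $c_K$ is a polynomial in $M_1,\dots,M_K$ with nonnegative coefficients, and $c_K\ge M_1$. By Fatou's lemma, it suffices to prove the bound for step profiles.

With $\delta_j=b_j-a$, a step profile has
$$M_i=\sum_{j=1}^{R-1}a\Bigl(\frac1{\delta_j}-\frac1{\delta_{j+1}}\Bigr)\sigma(b_j)^i+\frac a{\delta_R}.\tag{5}$$

**Step 2: The worker.** Let $p^y(b)$ be the belief that gives probability $1-b$ to option $y$ and spreads $b$ evenly over the others. So $\mathbf y:=p^y(0)$ is certainty of $y$, and $u:=p^y(\bar e)$ is uniform. Let $Q$ be the set of all $p^y(b)$ with $b\in\{0,b_0,\dots,b_R\}$. Let $Q^*\subset Q$ consist of those with $b>a$.

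Each $q\in Q^*$ is interior to the simplex, and $Q$ contains the vertices. So $q$ is the mean of some distribution $\nu_q$ with full support on $Q$.

Fix $\eta\in(0,1)$. The worker knows all answers but one. On that question her signals $X_0,\dots,X_{K-1}$ lie in $Q$ and equal her posterior beliefs. They are generated as follows.

- $X_0$ is uniform on $Q$.
- After a belief outside $Q^*$, every later signal reveals $Y$.
- For $1\le k<K$, if $X_{k-1}=q\in Q^*$, then $X_k=q$ with probability $1-\eta$. Otherwise $X_k$ is drawn from $\nu_q$.

The beliefs form a martingale, so this defines a joint law with $Y$. When $X_{K-1}\in Q^*$, the last signal is defined as follows.

- If $X_{K-1}=u$, it reveals $Y$ with probability $\eta$ and is otherwise blank.
- If $X_{K-1}=p^y(b)$ with $b<\bar e$, it is blank when $Y=y$. When $Y\ne y$, it reveals $Y$ with probability $\eta$ and is otherwise blank.

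In both cases the last hint increases accuracy by $\eta$ times the current error.

**Step 3: Payment vectors.** Fix an optimal strategy $\pi$ that opens no hint when confident. Let $f(x;y)$ be its expected payment when it is run on the signal sequence $x$ and the true answer is $y$. The true answer matters only if the question is gold, so
$$|f(x;y)-f(x;y')|\le B:=\beta G/N.\tag{6}$$
The worker may *feed* $\pi$ false signals, each depending on the signals she has seen so far. Such a deviation cannot help her after any history of positive probability.

Below, $h$ is a sequence in $Q^*$ of length $|h|\le K$, and $hq$ is $h$ followed by $q$. For $|h|<K$ and $q\in Q$, define a vector $v(hq)\in\mathbb R^m$ by $v(hq)_y=f(x;y)$, where $x$ continues $hq$ as follows.

- If $q\in Q^*$, it repeats $q$ and ends with a blank last signal.
- If $q\notin Q^*$, it continues in any possible way. The choice is irrelevant, because $\pi$ opens no further hint.

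In particular, $v(hqq)=v(hq)$ whenever $q\in Q^*$ and $|hqq|\le K$.

Let $z(h)_y$ be the payment in state $y$ when the signal after $h$ reveals $y$. For $|h|<K$ this is $v(h\mathbf y)_y$. There is one exception: if $|h|=K$ and $h$ ends in $p^y(b)$ with $b<\bar e$, that signal is impossible, and we put $z(h)_y=v(h)_y$.

These are finitely many bounded numbers. Let $\eta\to0$ along a sequence on which they all converge, and keep the same notation for the limits. We obtain three inequalities.

First, for $|h|<K$ and $q,q'\in Q$,
$$\langle q,v(hq)\rangle\ge\langle q,v(hq')\rangle.\tag{7}$$
Indeed, after $hq$ the worker earns $\langle q,v(hq)\rangle+O(\eta)$, and she could feed the sequence that defines $v(hq')$.

Second, for $|h|<K$, $q\in Q^*$ and every $y$,
$$\langle p^y(a),v(h\,p^y(a))\rangle\ge\langle p^y(a),z(hq)\rangle.\tag{8}$$
Indeed, a worker with belief $p^y(a)$ stops and earns the left side. She could instead feed $q$. If the next hint opens, it tells her $Y$, so she can earn the right side.

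Third, let $s(h)$ be $w$ times the product of $\sigma$ over the errors in $h$. If $|h|=K$ and $h$ ends in a belief $q$ with error $b$, then
$$\langle q,z(h)-v(h)\rangle\ge s(h)\,b.\tag{9}$$
Indeed, $\omega^{-h}$ can also use $\pi$. So the left side of (1) is at most $\eta\langle q,z(h)-v(h)\rangle$, while its right side is $s(h)\eta b$.

**Step 4: Induction.** For $|h|<K$, put
$$A(h)=\min_y\ \langle p^y(a),\,z(h)-v(h\,p^y(a))\rangle .$$
We claim that
$$A(h)\ge a\,s(h)\,c_n,\qquad n=K-|h|.\tag{10}$$
We argue by induction on $n\ge1$. By (8), for every such $h$, every $q\in Q^*$ and every $y$,
$$\langle p^y(a),z(h)-z(hq)\rangle\ge A(h).\tag{11}$$
Averaging over $y$ shows that (11) also holds with $u$ in place of $p^y(a)$.

Fix $h$, write $s=s(h)$, and let $y$ attain the minimum in $A(h)$. Put
$$q_j=p^y(b_j),\qquad d_j=\sum_{i=1}^nc_{n-i}\,\sigma(b_j)^i .$$
For $q\in Q^*$, let $hq^i$ be $h$ followed by $i$ copies of $q$. Since $v(hq)=v(hq^n)$,
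$$z(hq)-v(hq)=\sum_{i=1}^{n-1}\bigl[z(hq^i)-z(hq^{i+1})\bigr]+\bigl[z(hq^n)-v(hq^n)\bigr].$$

Take $q=q_j$ with $1\le j<R$, and pair this identity with $p^y(a)$. By (11) and the induction hypothesis, the $i$th term of the sum is at least $as\,\sigma(b_j)^ic_{n-i}$. The $y$-coordinate of the last bracket is zero. So its pairing with $p^y(a)$ is $a/b_j$ times its pairing with $q_j$, which by (9) makes it at least $as\,\sigma(b_j)^n$. Hence
$$\langle p^y(a),z(hq_j)-v(hq_j)\rangle\ge as\,d_j .\tag{12}$$
For $q=q_R=u$, pair the identity with $u$ instead. The last bracket now contributes at least $s\bar e=s(a+\delta_R)$, so
$$\langle u,z(hu)-v(hu)\rangle\ge s\,(a\,d_R+\delta_R).\tag{13}$$

For $0\le j\le R$, consider the affine functions
$$\ell_j(b)=\langle p^y(b),z(h)-v(hq_j)\rangle,\qquad L_j=\ell_j(b_j).$$
Then $L_0=A(h)$. By (7), $\ell_j(b_{j+1})\ge L_{j+1}$ for $j<R$, and $\ell_0(0)\ge0$. Adding (11) to (12) and to (13) gives
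$$\ell_j(a)\ge L_0+as\,d_j\quad(1\le j<R),\qquad L_R\ge L_0+s\,(a\,d_R+\delta_R).$$

Put $F_j=(L_j-L_0)/\delta_j$ for $j\ge1$. Since $\ell_0(0)\ge0$, the slope of $\ell_0$ is at most $L_0/a$. Therefore $F_1\le L_0/a$. For $1\le j<R$, write $\ell_j(b_j)$ as a convex combination of $\ell_j(a)$ and $\ell_j(b_{j+1})$, with weight $\delta_j/\delta_{j+1}$ on the latter. This gives
$$F_j-F_{j+1}\ge\Bigl(\frac1{\delta_j}-\frac1{\delta_{j+1}}\Bigr)as\,d_j .$$
Finally, $F_R\ge s(1+a\,d_R/\delta_R)$. Summing these inequalities and using (5), we get
$$\frac{A(h)}a\ge F_1\ge s\Bigl(1+\sum_{i=1}^nM_i\,c_{n-i}\Bigr)=s\,c_n .$$
This proves (10).

**Step 5: The budget.** Let $z=z(\emptyset)$, and choose $y$ with $z_y$ largest. Then $\langle p^y(a),z\rangle\le z_y$. By (7) and (6),
$$\langle p^y(a),v(p^y(a))\rangle\ge\langle p^y(a),v(\mathbf y)\rangle\ge z_y-aB .$$
Hence $A(\emptyset)\le aB$. Together with (10), this gives $B\ge wc_K$. ∎

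### D Proof of Theorem 3

**(C) implies (A).** Use Algorithm 1 with $\sigma=\kappa/\kappa(\bar e)$ on $(a,\bar e]$. By (C), this defines a positive profile with $M_1<\infty$. Choose $\beta$ so that $w=\kappa(\bar e)/(T-1+a)$. For the workers in question, the hint adds accuracy at least $T-1+a$. Applying (1) to the values of $X_0$ one after another shows that the hint is worth at least $\kappa(e)$.

**(A) implies (B).** This is immediate.

**(B) implies (C).** For $0\le\gamma\le e\le\bar e$ with $e>0$, define a worker who knows all answers but one, as follows.

- $Y$ is uniform.
- $X_0=Y$ with probability $1-e$, and otherwise $X_0$ is a uniform wrong option.
- If $X_0\ne Y$, the hint reveals $Y$ with probability $1-\gamma/e$. In all other cases it is blank.

The joint law is affine in $(e,\gamma)$. So her value $W(e,\gamma)$ is a supremum of affine functions and is convex. The choice $\gamma=e$ makes the hint always blank.

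Fix $\gamma\in(0,a)$ with $m\gamma\le1-T$. For $e\ge a$, the error after the hint is at most $\gamma/(1-e+\gamma)\le1-T$. The workers $(a,0)$ and $(a,\gamma)$ both have optimal strategies that use no hint. So they have the same value $W_a$. Define
$$F(\delta)=\frac{W_a-W(a+\delta,\gamma)}{\delta},\qquad 0<\delta\le D:=\bar e-a .$$
By convexity, $F$ is nonincreasing. The two laws compared are at total variation distance $\delta$, so $|F|\le\beta$.

Let $e=a+\delta$. The point $(a+\gamma\delta/e,\gamma)$ lies on the segment from $(a,0)$ to $(e,e)$, with weight $\gamma/e$ on the latter. By convexity,
$$W_a-W(e,e)\le\delta F(\gamma\delta/e)\le\delta F(\gamma\delta).$$
Therefore
$$\kappa(e)\le W(e,\gamma)-W(e,e)\le\delta\bigl[F(\gamma\delta)-F(\delta)\bigr].$$
For every $\xi\in(0,D)$, it follows that
$$\int_\xi^D\frac{\kappa(a+\delta)}{\delta^2}\,d\delta\le\int_{\gamma\xi}^{\xi}\frac{F(\delta)}\delta\,d\delta-\int_{\gamma D}^{D}\frac{F(\delta)}\delta\,d\delta\le2\beta\log\frac1\gamma .$$
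Letting $\xi\to0$ proves (C). ∎

### E Proof of Proposition 2

Fix a nonempty set $S$ of questions. For $e\in[a,\bar e]$, let $\omega_e$ know the answers outside $S$. On each question in $S$, let $Y$ and $X_0$ be as in Appendix D. Let $X_1$ be an independent noisy copy of $Y$ with full support. Take the noise so small that $X_1$ is always the unique most likely answer.

For $e>a$, an optimal strategy $\pi_e$ opens the hints in $S$ and answers $X_1$. Let $f_e(x_0,x_1;y)$ be its expected payment, where the arguments are vectors indexed by $S$. Choose a sequence $e\downarrow a$ along which $f_e$ converges to some $f$. Since $U$ is continuous in the law of the worker, $U(\omega_a)=\mathbb Ef(X_0,X_1;Y)$, where expectations are under $\omega_a$.

Now give $\omega_a$ perfect hints. She has an optimal strategy that uses no hint, so her value is at most $U(\omega_a)$. She can feed $\pi_e$ the signal $\varphi_i(X_{0,i},Y_i)$ on question $i$, for any maps $\varphi_i$. Hence
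$$\mathbb Ef(X_0,\varphi(X_0,Y);Y)\le U(\omega_a)\qquad\text{for all }\varphi=(\varphi_i)_{i\in S}.$$
The noisy hint is a mixture of all such $\varphi$ with positive weights. So equality holds for every $\varphi$.

**(A)** Let $S$ contain all questions, and take $\varphi_i=Y_i+1\pmod m$. Every answer is then wrong after a hint, so the stated payment rule would give $U(\omega_a)=\mu_{\min}$. Every strategy would be optimal for $\omega_a$, including one that opens the hints and answers $X_1+1$. This contradicts Definition 1.

**(B)** Let $S$ be a single question. Every pair $(x_0,y)$ has positive probability, so equality for all $\varphi$ shows that $f$ does not depend on $x_1$. There are finitely many pure strategies, so we may take $\pi_e$ constant along the sequence, and then $f_e=f$. Feeding a constant $x_1$ is therefore optimal for $\omega_e$. It always yields the same final answer, which again contradicts Definition 1. ∎
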